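# The Mechanics of Three-Species Lotka–Volterra Systems: D-Stability Implies Global Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

An interaction matrix is D-stable if it remains stable however its rows are positively rescaled. Hofbauer and Sigmund conjectured that this linear condition makes the positive equilibrium of a Lotka–Volterra system globally stable. We prove the conjecture for three species, with no restriction on the signs of the interactions and no genericity assumption. The proof treats the system as a differentiable game and separates its Hamiltonian and dissipative parts. When Volterra's energy fails, the failure is witnessed by a rock–paper–scissors matrix with one row reversed. The witness identifies a pair of species, and adding one function of a monomial in their abundances yields a Lyapunov function. The theorem extends to general monotone responses, and to any number of species whose feedback components have size at most three. It also gives an explicit, sharp test for global convergence under all growth rates.

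## 1. Introduction

The Lotka–Volterra equations

$$\dot x_j=x_j\,(r_j-(Hx)_j),\qquad j=1,\dots,n, \tag{1}$$

are a basic model of interacting populations. They also describe a game. Player $j$ controls $x_j>0$, has loss $\ell_j=x_j(\frac12h_{jj}x_j+\sum_{k\ne j}h_{jk}x_k-r_j)$, and runs exponentiated gradient descent. The simultaneous gradient is $\xi=Hx-r$, and $H$ is the Hessian of the game.

Balduzzi et al. (2018) analyze games by splitting the Hessian into symmetric and antisymmetric parts. They call a game *Hamiltonian* when the symmetric part vanishes, and show that such games conserve an energy. We apply the same split to $HG$, where $G$ is a matrix of second moments of the motion. The resulting restrictions on $G$ determine the global dynamics of three species.

**Background and problem description.** Call a matrix *stable* if its eigenvalues have positive real parts. Call $H$ *D-stable* if $DH$ is stable for every positive diagonal $D$ (Arrow & McManus, 1958). The linearization of (1) at a positive equilibrium $x^*$ is $-\mathrm{diag}(x^*)H$. Thus D-stability says that a positive equilibrium is linearly stable wherever it lies.

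Hofbauer & Sigmund (1998, chapter 15) conjectured that it then attracts every positive solution; see also Hong & Pego (2021). This is classical for two species. For three species, stability of a single linearization says little: a stable equilibrium can be surrounded by several limit cycles (Hofbauer & So, 1994). The standard sufficient condition for global stability is that $\Lambda H$ have positive definite symmetric part for some positive diagonal $\Lambda$. This is called *Volterra–Lyapunov stability*. Even its semidefinite version fails on an open set of D-stable $3\times3$ matrices, see example 1.

**Outline and summary of main contributions.** The main result is theorem 9: *the conjecture holds for every D-stable $3\times3$ matrix.*

Section 2 shows that a flat periodic orbit would make $HG$ Hamiltonian after rescaling, which D-stability forbids. It then constructs a new energy for a pair of players. Section 3 shows that Volterra's energies and at most one pair energy always combine into a Lyapunov function. Section 4 treats arbitrary growth rates, including those for which species die out, and three-neuron networks.

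**Caveat.** The proof uses dimension three in an essential way. Nothing is claimed about matrices with an irreducible block of size four or more.

**Related work.** Goh (1976; 1977) treated two species and the Volterra–Lyapunov stable case, and Takeuchi & Adachi (1980) extended the latter to boundary equilibria. Cain (1976) characterized D-stable $3\times3$ matrices, and Cross (1978) compared the stability notions in low dimensions. Lu & Takeuchi (1993) proved global stability for qualitatively stable matrices. Du et al. (2026) classify stably dissipative systems, where Volterra's energy is still nonincreasing.

For competitive systems, van den Driessche & Zeeman (1998) and Zeeman & Zeeman (2003) give further sufficient conditions. In general such systems can have nine limit cycles with three species (Wang et al., 2026). We know of no earlier proof of the three-species conjecture.

Two tools are borrowed. Testing diagonal Lyapunov functions against positive semidefinite matrices is due to Barker et al. (1978). Adding the integral of a scalar nonlinearity to an energy goes back to Lur'e and Postnikov, and we combine the resulting inequalities in the manner of Megretski & Rantzer (1997).

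**Notation.** For a $3\times3$ matrix, $\Delta=\det H$ and $M_j$ is the principal minor obtained by deleting row and column $j$. The indices $i,j,k$ are distinct when they refer to a pair of players and the third. A *P-matrix* has all principal minors positive. Two proofs are deferred to the appendix.

## 2. The energy balance of a game

Let $x^*$ be a positive equilibrium of (1). Put $p_j=\log(x_j/x_j^*)$ and $w=x-x^*$. Then

$$\dot p=-\xi,\qquad \xi=Hw,\qquad w_j=\varphi_j(p_j), \tag{2}$$

where $\varphi_j(s)=x_j^*(e^s-1)$. We allow more general functions.

**Definition 1.** *A **response** is a $C^2$ function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ and $0<\varphi'\le C(1+|\varphi|)$ for some constant $C$. The **energy** of player $j$ is $V_j=\int_0^{p_j}\varphi_j$.*

The Lotka–Volterra functions are responses, as are increasing linear functions and $\tanh$. Each $V_j$ is nonnegative, grows at least linearly at infinity, and satisfies $\dot V_j=-w_j\xi_j$. Hence

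$$\frac{d}{dt}\sum_j\lambda_jV_j=-\sum_j\lambda_jw_j\xi_j=-w^\top\Lambda Hw,\qquad\Lambda=\mathrm{diag}(\lambda).$$

Only the symmetric part of $\Lambda H$ contributes.

To *flip* player $j$ is to negate $p_j$, $w_j$ and $\xi_j$. This replaces $\varphi_j(s)$ by $-\varphi_j(-s)$ and conjugates $H$ by a diagonal sign matrix. Flipping and relabeling preserve both the form of (2) and D-stability.

By the Routh–Hurwitz criterion, a $3\times3$ matrix with nonnegative principal minors and $\Delta>0$ is D-stable if and only if

$$\Big(\sum_jd_jh_{jj}\Big)\Big(\sum_j\frac{M_j}{d_j}\Big)>\Delta\qquad\text{for all }d_1,d_2,d_3>0. \tag{3}$$

In particular, $h_{33}M_3>\Delta$ suffices.

### 2.1. Warmup: a ratio can store energy

**Example 1** (one prey and two predators). *Let*

$$H=\begin{pmatrix}0&1&1\\-1&0&0\\-1&1&2\end{pmatrix}.$$

*Its principal minors are nonnegative and $h_{33}M_3=2>1=\Delta$, so it is D-stable. The form $\sum\lambda_jw_j\xi_j$ has no $w_1^2$ or $w_2^2$ term. If it is positive semidefinite then its cross terms vanish, which forces $\lambda=0$. By compactness, every P-matrix close to $H$ is D-stable and likewise admits no nonzero weights.*

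*Players 1 and 2 alone form a Hamiltonian game. With player 3 present, $\dot V_1+\dot V_2=-w_1w_3$, which takes both signs. Now consider the log-ratio $z=p_1-p_3$. Its derivative $\dot z=w_3-w_1$ does not involve player 2. Lemma 3 will show that*

$$\Psi(z)=\int_0^z\mathrm{sign}(s)\min\{|\varphi_1(s)|,|\varphi_3(-s)|\}\,ds$$

*satisfies $\dot\Psi\le w_1w_3$. So $V_1+V_2+\Psi$ never increases.*

We will show that a correction of this kind exists whenever it is needed.

### 2.2. The Hamiltonian obstruction

**Lemma 1** (consequences of D-stability). *Let $H$ be D-stable.*

1. *Its principal minors are nonnegative and its determinant is positive.*
2. *The origin is the only equilibrium of (2), and it is locally exponentially stable.*
3. *If $G\ne0$ is symmetric and $D$ is positive diagonal, then $DHG$ is not antisymmetric.*

*Proof.* The sum of the principal minors of $DH$ of any given order is positive. Sending entries of $D$ to zero gives the first claim. The linearization of (2) has the form $-HD$, which is similar to $-DH$, and $H$ is invertible. This gives the second claim.

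For stable $M$, no two eigenvalues sum to zero, so $X\mapsto MX+XM^\top$ is injective. Taking $M=DH$ gives the third claim. $\square$

**Lemma 2** (flat invariant sets). *Let $H$ be D-stable. Let $K$ be a nonempty compact invariant set of (2) on which $w$ stays in a linear subspace of dimension at most two. Then $K$ contains the origin.*

*Proof.* The case $n=1$ is immediate. Otherwise use $w$ as the coordinate. It ranges over an open box $B$ and satisfies

$$\dot w_j=-g_j(w_j)\,\xi_j,\qquad g_j=\varphi_j'\circ\varphi_j^{-1}>0.$$

Let $\Pi$ be a plane containing $K$. Projecting the vector field orthogonally onto $\Pi$ gives a $C^1$ field on $\Pi\cap B$ that agrees with the original on $K$. By the Poincaré–Bendixson theorem, $K$ contains an equilibrium or a periodic orbit. It remains to exclude the latter.

Such an orbit bounds a region $\mathcal R\subset\Pi\cap B$, since $B$ is convex. Orient $\Pi$ so that the orbit is the positively oriented boundary. If $d\sigma$ is the area form, then $dw_j\wedge dw_l=\Omega_{jl}\,d\sigma$ on $\Pi$, for a constant antisymmetric matrix $\Omega$. Set $G=\oint ww^\top dt\neq0$. Green's theorem gives

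$$(HG)_{jl}=\oint\xi_jw_l\,dt=-\oint\frac{w_l\,dw_j}{g_j(w_j)}=\Omega_{jl}\iint_{\mathcal R}\frac{d\sigma}{g_j(w_j)}.$$

The last integral is positive and depends only on $j$. So a positive rescaling of the rows makes $HG$ antisymmetric, contradicting lemma 1. $\square$

### 2.3. Pair energies

With three players, a suitable combination of any two gradients is independent of the third player. Such a combination gives rise to an energy.

**Lemma 3** (pair energy). *Suppose that, identically in $w$,*

$$\zeta:=\alpha\xi_i+\beta\xi_j=aw_i+bw_j,\qquad\alpha,\beta>0.$$

*Define a quadratic form $q$ in either of two cases:*

- *(a) if $a,b\ge0$ are not both zero, let $q=-w_iw_j$;*
- *(b) if $a>0>b$, let $q=b\,w_j\,\zeta$.*

*Put $z=\alpha p_i+\beta p_j$. For any responses, there is a strictly increasing, locally Lipschitz function $\psi$ with $\psi(0)=0$ and $\psi'\le C(1+|\psi|)$ almost everywhere, such that $\Psi(z)=\int_0^z\psi$ satisfies*

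$$\dot\Psi\le q,\qquad\text{with strict inequality wherever }\zeta\ne0.$$

Note that $q$ does not depend on the responses.

*Proof.* Since $\dot z=-\zeta$, we have $\dot\Psi=-\psi(z)\zeta$.

*Case (a).* Set

$$\psi(z)=\mathrm{sign}(z)\min\Big\{\frac{|\varphi_i(z/\alpha)|}{b},\frac{|\varphi_j(z/\beta)|}{a}\Big\},$$

omitting a term whose denominator is zero. The regularity and growth bounds are inherited from the responses. We must bound from below

$$\psi\zeta-w_iw_j=a\psi w_i+(b\psi-w_i)w_j. \tag{4}$$

If $z=0$, then either $w_iw_j<0$ or $w_i=w_j=0$, and the claim holds. By flipping both players, we may now assume $z>0$. There are two situations, up to exchanging $i$ and $j$.

Suppose $p_j<0$. Then $p_i>z/\alpha$, so $w_i>\varphi_i(z/\alpha)\ge b\psi$. Hence (4) is positive.

Suppose $p_i,p_j\ge0$, and the minimum is attained by $\psi=\varphi_i(z/\alpha)/b$. If $p_j>0$, then $p_i<z/\alpha$, so $w_i<b\psi$ and (4) is positive. If $p_j=0$, then (4) equals $\psi\zeta\ge0$, which vanishes only if $\zeta=0$.

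*Case (b).* Consider the map

$$u\longmapsto\alpha\varphi_i^{-1}(u/a)+\beta\varphi_j^{-1}(u/|b|)$$

on the open interval where both terms are defined. Both terms are increasing and have the sign of $u$. At each end of the interval at least one of them diverges. So the map is a diffeomorphism onto $\mathbb R$. Let $\psi$ be its inverse. Differentiating and dropping the second term gives $\psi'\le\frac a\alpha\varphi_i'(\varphi_i^{-1}(\psi/a))$, which implies the growth bound.

Put $X=aw_i$ and $Y=|b|w_j$. Then $\zeta=X-Y$ and

$$z=\alpha\varphi_i^{-1}(X/a)+\beta\varphi_j^{-1}(Y/|b|).$$

By monotonicity, $\psi(z)$ lies strictly between $X$ and $Y$ unless they are equal. So $\zeta\ne0$ implies $-\psi\zeta<-Y\zeta=q$. If $\zeta=0$, both sides vanish. $\square$

## 3. Finding a Lyapunov function

The problem is now algebraic. We need weights for which the symmetric part of $\Lambda H$ dominates either zero or one of the forms $q$. We find them by studying the dual problem. Matrices in sections 3.1 and 3.2 are $3\times3$.

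### 3.1. Balanced matrices

**Definition 2.** *A symmetric matrix $G$ is **balanced** if $N=HG$ has zero diagonal.*

For example, the second moment matrix of a periodic orbit is balanced, because each $V_j$ returns to its initial value.

A symmetric $G$ defines a pairing of linear forms in $w$, with

$$\langle w_j,w_l\rangle=G_{jl},\qquad\langle\xi_j,w_l\rangle=N_{jl}.$$

The *mean* of a quadratic form $w^\top Qw$ is $\mathrm{tr}(QG)$. The mean of a product of two linear forms is their pairing. Thus the forms with mean zero under every balanced matrix are exactly the forms $\sum\lambda_jw_j\xi_j$.

**Lemma 4** (rigidity of signs). *Let $H$ be a P-matrix, and let $G\succeq0$ be nonzero and balanced. Then no off-diagonal entry of $G$ or $N$ vanishes. Consequently, the signs of these entries are the same for all such $G$.*

*Proof.* For a P-matrix, every $v\ne0$ has an index $l$ with $v_l(Hv)_l>0$ (Fiedler & Pták, 1962). Write $G=BB^\top$, where $B$ has full column rank. Let $b_l$ and $f_l$ be the rows of $B$ and $HB$. Balance says that $b_l\perp f_l$ for every $l$.

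Suppose $G_{ij}=0$ or $N_{ij}=0$. Then $b_j$ is orthogonal to some $c\in\{b_i,f_i\}$. Choose an orthonormal basis in which each of $b_j$ and $c$ is a multiple of a basis vector. Every basis vector $u$ is then orthogonal to one of $b_j,f_j$, and to one of $b_i,f_i$.

Applying the P-matrix property to $v=Bu\ne0$ forces $(u\cdot b_k)(u\cdot f_k)>0$. Summing over the basis gives $b_k\cdot f_k>0$, a contradiction. The last claim follows because the matrices in question form a convex set. $\square$

### 3.2. Rock, paper, scissors

**Lemma 5** (normal form). *Let $H$ be a D-stable P-matrix that has a positive definite balanced matrix. After relabeling and flipping,*

$$h_{12}>0,\qquad h_{32}>0,\qquad h_{33}M_3>\Delta,$$

*and every nonzero balanced $G\succeq0$ satisfies $G_{13},N_{13},N_{31}<0$.*

*Proof.* By lemma 4, it suffices to check the signs for one $G$. Balanced matrices form a space of dimension at least three, so there is a nonzero traceless one. Move in that direction from a positive definite balanced matrix until reaching a singular $G\succeq0$. It is nonzero, since the trace has not changed.

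If $G=vv^\top$, then $N=(Hv)v^\top$ cannot have both a zero diagonal and no other zero entries. So $G$ has rank two. Let $\nu$ span its kernel. Since $N\nu=0$, lemma 4 shows that no entry of $\nu$ vanishes. Flip so that $\nu>0$.

For positive diagonal $D_1,D_2$, replacing $(H,G)$ by $(D_1HD_2^{-1},D_2GD_2)$ affects neither the hypotheses nor the conclusions. Choose $D_2$ so that the kernel is spanned by $(1,1,1)$ and

$$G=\begin{pmatrix}\kappa_2+\kappa_3&-\kappa_3&-\kappa_2\\-\kappa_3&\kappa_1+\kappa_3&-\kappa_1\\-\kappa_2&-\kappa_1&\kappa_1+\kappa_2\end{pmatrix},\qquad\kappa_1\kappa_2+\kappa_2\kappa_3+\kappa_3\kappa_1=1.$$

The normalization is possible because the sum on the right is the common value of the $2\times2$ principal minors of $G$, and is therefore positive.

Now $N$ has zero diagonal and zero row sums. So $D_1$ can be chosen to give

$$N=\mathrm{diag}(m)\,R,\qquad m\in\{\pm1\}^3,\qquad R=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$

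The rock–paper–scissors matrix $R$ is antisymmetric. By lemma 1, the three signs cannot all agree. Cyclic relabelings preserve $R$ and transpositions negate it, so we may take $m=(1,1,-1)$. In particular, $N_{13}=N_{31}=-1$.

The equation $HG=N$ determines each row of $H$ up to a multiple of $(1,1,1)$. Writing $h_j=h_{jj}>0$, its solution is

$$H=\begin{pmatrix}h_1&h_1+\kappa_2&h_1-\kappa_3\\h_2-\kappa_1&h_2&h_2+\kappa_3\\h_3-\kappa_1&h_3+\kappa_2&h_3\end{pmatrix}.$$

Direct computation gives

$$\begin{aligned}M_1&=-\kappa_2h_2-\kappa_3h_3-\kappa_2\kappa_3,&\qquad M_2&=\kappa_1h_1+\kappa_3h_3-\kappa_1\kappa_3,\\M_3&=\kappa_1h_1-\kappa_2h_2+\kappa_1\kappa_2,&\Delta&=h_3-h_1-h_2.\end{aligned}$$

These imply the two identities

$$M_3=1+M_1+M_2,\qquad\kappa_2\,(M_2+\kappa_1\Delta)=h_3+\kappa_1M_1.$$

The first gives $h_3M_3>h_3>\Delta$.

If $\kappa_2\le0$, then $\kappa_1\ge0$ because $G_{33}\ge0$. The second identity would then equate a nonpositive number with a positive one. So $\kappa_2>0$, which gives $h_{12},h_{32}>0$ and $G_{13}<0$. $\square$

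A D-stable matrix may have vanishing principal minors, as in example 1. A limiting argument, given in appendix A, covers these matrices.

**Lemma 6.** *Let $H$ be D-stable and have a positive definite balanced matrix. After relabeling and flipping, $h_{12},h_{32}>0$, and every balanced $G\succ0$ satisfies $G_{13},N_{13},N_{31}\le0$.*

### 3.3. How to pick the weights

**Proposition 7.** *Let $H$ be a D-stable $3\times3$ matrix. After relabeling and flipping, there is $\lambda\in\mathbb R^3$ for which one of the following holds:*

- *(I) $Q=\sum\lambda_jw_j\xi_j$ is positive semidefinite and nonzero;*
- *(II) $Q=\sum\lambda_jw_j\xi_j-q$ is positive semidefinite, for a pair of players and a form $q$ as in lemma 3.*

*Proof.* Suppose no balanced matrix is positive definite. Separating the subspace of balanced matrices from the open cone of positive definite matrices gives (I).

Otherwise apply lemma 6. The form $\zeta=h_{32}\xi_1-h_{12}\xi_3$ does not involve $w_2$. Flip player 3, writing $\tilde w_3=-w_3$ and $\tilde\xi_3=-\xi_3$, while keeping the old names for matrix entries. Then

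$$\zeta=h_{32}\xi_1+h_{12}\tilde\xi_3=c_1w_1+c_3\tilde w_3$$

for some constants $c_1,c_3$. For every balanced $G\succ0$,

$$\langle w_1,\zeta\rangle=-h_{12}N_{31}\ge0,\qquad\langle\tilde w_3,\zeta\rangle=-h_{32}N_{13}\ge0. \tag{5}$$

Since $H$ is invertible, $\zeta$ is a nonzero form and $\langle\zeta,\zeta\rangle>0$. By (5), at least one of $c_1,c_3$ is positive.

If both are nonnegative, case (a) of lemma 3 applies, and $q=-w_1\tilde w_3$ has mean $G_{13}\le0$. Otherwise case (b) applies, with $j$ the player whose coefficient is negative, and $q$ has nonpositive mean by (5). The choice of $q$ does not depend on $G$.

By continuity, the mean of $-q$ is nonnegative on all balanced $G\succeq0$. The balanced subspace meets the interior of the semidefinite cone. By conic duality, this linear functional therefore extends from the subspace to a functional that is nonnegative on the whole cone. The extension is the mean of a positive semidefinite form $Q$. Since $Q+q$ has mean zero on balanced matrices, it equals $\sum\lambda_jw_j\xi_j$ for some $\lambda$. $\square$

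The weights are not yet known to be nonnegative. This follows because the same weights work for all responses.

**Proposition 8.** *Let $H$ be irreducible and D-stable, with $n\le3$. For any responses, (2) has a $C^1$ Lyapunov function*

$$W=\sum_j\lambda_jV_j+\Psi(z),\qquad\lambda_j\ge0,$$

*where the last term is either a pair energy or absent. It has three properties:*

1. *$W>0$ away from the origin, and $W\to\infty$ as $|p|\to\infty$.*
2. *$|\nabla W|\le C(1+W)$ for some $C$.*
3. *$\dot W\le0$, with equality only when $w$ lies in a fixed subspace of dimension at most two.*

*Proof.* For $n=1$ take $W=V_1$. For $n=2$ take $\lambda=(|h_{21}|,|h_{12}|)$ and no pair energy. The diagonal of $\Lambda H$ is nonnegative. Either its off-diagonal entries cancel, or it is symmetric with positive determinant. In both cases $\dot W\le0$.

For $n=3$ use proposition 7, including $\Psi$ in case (II). In case (I), $\dot W=-Q$ vanishes only on the kernel of $Q$. In case (II), $\dot W=-Q+(\dot\Psi-q)$ is nonpositive and vanishes only on the plane $\zeta=0$. This proves property 3.

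*The weights are nonnegative.* Build $W$ from the same weights and linear responses $\varphi_l(s)=d_ls$. All solutions then tend to zero by D-stability, so $W\ge W(0)=0$. In case (I), evaluate $W$ on the coordinate axes. In case (II), evaluate it on the $k$th axis and at $(p_i,p_j,p_k)=(\beta,-\alpha,0)$. Since $z=0$ at these points, we obtain

$$\lambda_k\ge0,\qquad\lambda_id_i\beta^2+\lambda_jd_j\alpha^2\ge0\quad\text{for all }d_i,d_j>0.$$

*Enough weights are positive.* If a positive semidefinite form has no $w_l^2$ term, then it does not involve $w_l$. In case (I), this shows that $h_{jl}=0$ whenever $\lambda_j>0=\lambda_l$. Since $\lambda\ne0$ and $H$ is irreducible, all weights are positive.

In case (II), $q$ depends only on $w_i,w_j$ and takes a positive value. Setting $w_k=0$ shows that $\lambda_i,\lambda_j$ are not both zero. Moreover $\alpha h_{ik}+\beta h_{jk}=0$, so irreducibility makes both $h_{ik}$ and $h_{jk}$ nonzero. If $\lambda_k=0$, then $Q$ does not involve $w_k$. This gives $\lambda_ih_{ik}=\lambda_jh_{jk}=0$, a contradiction. Thus $W$ controls $p_k$, $z$, and one of $p_i,p_j$, which proves property 1.

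Finally, integrating $\psi'\le C(1+|\psi|)$ gives $|\psi(z)|\le C(|z|+\Psi(z))\le C'(1+\Psi(z))$. The same argument applies to each $\varphi_j$, which proves property 2. $\square$

### 3.4. Global stability

**Theorem 9.** *Suppose every irreducible diagonal block of $H$ has size at most three. Then the origin of (2) is globally asymptotically stable for every choice of responses if and only if $H$ is D-stable.*

*In particular, if $H$ is a D-stable $3\times3$ matrix and (1) has a positive equilibrium, then that equilibrium is asymptotically stable and attracts every positive solution.*

*Proof.* Linear responses show that D-stability is necessary. Assume that it holds. By lemma 1, it suffices to show that every solution has the origin in its $\omega$-limit set.

Suppose first that $H$ is irreducible. By proposition 8, solutions are bounded in forward time, and $W$ is constant on each $\omega$-limit set. On that set, $w$ therefore lies in a subspace of dimension at most two. By lemma 2, the set contains the origin.

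In general, induct on the number of blocks. After relabeling,

$$H=\begin{pmatrix}H_1&0\\ *&H_2\end{pmatrix},$$

where $H_2$ is irreducible and both diagonal blocks are D-stable. The coordinates belonging to $H_1$ converge to zero by induction, and do so exponentially by lemma 1. The remaining coordinates obey the system for $H_2$ with an added integrable input $e(t)$.

The Lyapunov function for $H_2$ then satisfies $\dot W\le C(1+W)|e(t)|$. By Gronwall's inequality, the solution is bounded. Its $\omega$-limit set is a nonempty compact invariant set of the unforced system for $H_2$, and so contains the origin. $\square$

**Example 2** (an explicit certificate). *Take*

$$H=\begin{pmatrix}1&3&2\\-2&1&0\\0&5&3\end{pmatrix},\qquad G=\begin{pmatrix}1&1&-2\\1&2&-3\\-2&-3&5\end{pmatrix}.$$

*Here $(M_1,M_2,M_3)=(3,3,7)$ and $\Delta=1$, so $H$ is a D-stable P-matrix. The matrix $G\succeq0$ is balanced, so $H$ is not Volterra–Lyapunov stable.*

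*We have $5\xi_1-3\xi_3=5w_1+w_3$. After flipping player 3, case (b) of lemma 3 gives $q=w_3(5w_1+w_3)$. With $\lambda=(3,4,1)$,*

$$Q=3w_1^2+4w_2^2+2w_3^2+w_1w_2+w_1w_3+5w_2w_3.$$

*Its leading principal minors are $3$, $47/4$ and $5$. Hence $3V_1+4V_2+V_3+\Psi(5p_1-3p_3)$ is a strict Lyapunov function.*

## 4. Consequences

### 4.1. Arbitrary growth rates

An equilibrium $\bar x\ge0$ of (1) is *saturated* if $H\bar x\ge r$, so that no absent species can invade. If $H$ is a P-matrix, there is exactly one for each $r$ (Samelson et al., 1958).

**Corollary 10** (a sharp test). *Let $H$ be a $3\times3$ P-matrix. If*

$$\sqrt\Delta<\sqrt{h_{11}M_1}+\sqrt{h_{22}M_2}+\sqrt{h_{33}M_3}, \tag{6}$$

*then for every $r\in\mathbb R^3$, every positive solution of (1) converges to the saturated equilibrium. If the opposite strict inequality holds, then the saturated equilibrium is positive and unstable for some $r$.*

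Inequality (6) is Cain's test for D-stability. For three species, it can thus replace the Volterra–Lyapunov hypothesis in the convergence theorem of Takeuchi & Adachi (1980).

### 4.2. Neural networks

**Corollary 11.** *Let $H$ be an irreducible D-stable $3\times3$ matrix. Let the activations $g_j$ be bounded $C^2$ functions with bounded positive derivatives. For every $\gamma>0$ and every input $c\in\mathbb R^3$, the network $\dot u=-\gamma u-Hg(u)+c$ has a globally asymptotically stable equilibrium.*

*Proof.* Brouwer's theorem gives an equilibrium $u^*$. In the coordinate $p=u-u^*$, the network is (2) with the extra term $-\gamma p$. Proposition 8 yields

$$\dot W\le-\gamma\Big(\sum_j\lambda_jp_jw_j+z\psi(z)\Big),$$

with the last term omitted if $\Psi$ is absent. The right side is negative wherever $W>0$. $\square$

## 5. Discussion

Volterra's method assigns an energy to each species separately. For three species, it misses only one term, a function of $x_i^{\alpha}x_j^{\pm\beta}$. The pair, the exponents and the weights depend on $H$ alone. The equilibrium and the responses affect only the shapes of the energies.

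Hamiltonian structure enters twice, both times as something that D-stability excludes. It rules out flat cycles, and it forces one row of the rock–paper–scissors matrix to be reversed. The reversed row then locates the missing energy.

The theorem can also be read as a statement about learning. Linear responses are learning rates, and nonlinear responses are mirror maps. In a quadratic game with three scalar players, convergence for all learning rates implies global convergence for all the mirror maps of definition 1.

# APPENDIX

## A. Proofs

**Proof of lemma 6.** For $t>0$, the matrix $H_t=H+tI$ is a P-matrix by lemma 1. Denote its minors by $M_j(t)$ and $\Delta(t)$. These are polynomials with nonnegative coefficients, and $\Delta'(t)=\sum_jM_j(t)$. By (3), for all positive $d_j$,

$$\sum_{j,l}\frac{d_j}{d_l}(h_{jj}+t)M_l(t)\ \ge\ \sum_{j,l}\frac{d_j}{d_l}h_{jj}M_l+t\sum_jM_j(t)\ >\ \Delta+t\Delta'(t)\ \ge\ \Delta(t).$$

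So $H_t$ is D-stable.

The map sending a symmetric $G$ to the diagonal of $HG$ is onto $\mathbb R^3$. Otherwise $\Lambda H+H^\top\Lambda=0$ for a nonzero diagonal $\Lambda$, which is impossible because $H^\top$ is stable. The balanced subspace of $H_t$ therefore varies continuously at $t=0$. In particular, every positive definite balanced matrix for $H$ is a limit of positive definite balanced matrices for $H_t$.

Apply lemma 5 to $H_t$ for small $t$. There are finitely many relabelings and flips, so one choice works along a sequence $t\to0$. Apply that choice to $H$. In the limit,

$$h_{12},h_{32}\ge0,\qquad h_{33}M_3\ge\Delta>0,$$

and every balanced $G\succ0$ satisfies $G_{13},N_{13},N_{31}\le0$. Note that $h_{33}$ and $M_3$ are positive. Fix one such $G$.

Suppose $h_{12}=0$. Then $M_3=h_{11}h_{22}$, so $h_{11}>0$. Also $0<\langle\xi_1,\xi_1\rangle=h_{13}N_{13}$, so $h_{13}<0$. It follows that $N_{11}=h_{11}G_{11}+h_{13}G_{13}>0$, contradicting balance.

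Suppose $h_{32}=0$. Then $0<\langle\xi_3,\xi_3\rangle=h_{31}N_{31}$, so $h_{31}<0$. It follows that $N_{33}=h_{31}G_{13}+h_{33}G_{33}>0$, again contradicting balance. $\square$

**Proof of corollary 10.** By the Cauchy–Schwarz inequality, the left side of (3) has minimum $(\sum_j\sqrt{h_{jj}M_j})^2$, and the minimum is attained. So (6) is equivalent to D-stability.

If (6) is strictly reversed, then for some $D$ the product of the pairwise sums of eigenvalues of $DH$ is negative. Some eigenvalue then has negative real part. Taking $x^*=(d_1,d_2,d_3)$ and $r=Hx^*$ gives an unstable positive equilibrium.

Now assume (6). If the saturated equilibrium is positive, apply theorem 9. Otherwise there is no positive equilibrium, and we use three classical facts.

1. For a P-matrix, solutions of (1) are bounded in forward time. If there is no positive equilibrium, their $\omega$-limit sets lie in the boundary of the orthant (Hofbauer & Sigmund, 1998, sections 15.2 and 5.2).
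2. P-matrices of size at most two are Volterra–Lyapunov stable (Cross, 1978). Hence, on each proper face, the saturated equilibrium of the subsystem attracts the open face and is asymptotically stable in the closed face (Takeuchi & Adachi, 1980).
3. Limit sets of bounded orbits are internally chain transitive. Suppose every orbit of a flow converges to an equilibrium, each equilibrium is an isolated invariant set, and connecting orbits form no cycle. Then every compact internally chain transitive set is an equilibrium (Hirsch et al., 2001).

We apply fact 3 to the flow on the boundary. There is at most one equilibrium for each support. By fact 2, every boundary orbit converges, the equilibria are isolated invariant sets, and there are no homoclinic orbits. It remains to exclude longer cycles.

A connection in an open face ends at the saturated equilibrium of that face. An equilibrium inside the open face would itself be saturated there, so the connection starts at an equilibrium with at most one species. It cannot end at the origin, since a single-species equilibrium $E_i$ exists only if $r_i>0$. A cycle therefore consists of single-species equilibria.

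Connections between $E_i$ and $E_j$ cannot run in both directions. So a cycle visits $E_1,E_2,E_3$ and uses all three two-species faces. Those faces then contain no two-species equilibria. Each $E_i$ is unsaturated in the face through which the cycle leaves it, and the origin is unsaturated too. This contradicts the existence of a saturated equilibrium on the boundary.

Every positive solution thus converges to an equilibrium. The limit is saturated, since a species with positive growth rate there would eventually grow exponentially. $\square$
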